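# Sharp Comparison of Interventional and Path-Specific Effects in a Survival Setting with Time-Dependent Mediators

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a mediator is measured repeatedly until death, the mediation formula gives the probability of survival under a stochastic intervention. It also gives the path-specific survival probability, provided that deaths share no unmeasured causes with later mediator values. This proviso fails whenever an acute event can either kill a patient or alter the mediator. We ask how far apart the two parameters can be when the proviso is dropped and the causal diagram still makes the mediators sequentially randomized. Let $R$ be the risk given by the formula, $R^*$ the path-specific risk, and $R'$ the risk in the arm that supplies the mediator. We show that $(R-R')/2\le R^*\le 2R+R'$ for any number of visits, and we determine the exact range of the three risks. The discrepancy is of second order when no mediator history carries a high risk. Under a monotone direct effect, one of the two decompositions of the total effect obeys a factor-of-two bound at any level of mortality, while the other obeys no nontrivial bound. This yields a sharp threshold above which the proportion mediated certifies a path-specific indirect effect. Finally, we give the identified set of $R^*$ in closed form for every observed distribution satisfying positivity, with a necessary and sufficient condition for it to be a point.

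**Keywords:** Mediation formula, path-specific effects, stochastic interventions, survival, time-dependent mediator, recanting district, partial identification, decoupling.

## 1. INTRODUCTION

A treatment may prolong life by changing a biomarker, or by changing the risk of death at a given biomarker history. Separating the two is delicate when the biomarker is followed over time, because it is recorded only in survivors. Consider a study with a baseline treatment, in which a mediator and vital status are recorded at each visit. Zheng and van der Laan (2012) describe two ways to combine the death mechanism of one treatment level $a$ with the mediator mechanism of another level $a'$. In the *path-specific* experiment, each patient receives the mediator values that he or she would have produced under $a'$. In the *stochastic intervention* (SI) experiment, the values are drawn at random from their distribution among survivors under $a'$ with the same history.

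The two experiments lead to the same mediation formula, under different conditions. The SI parameter needs only randomization of the treatment and sequential randomization of the mediators. For the path-specific parameter, Zheng and van der Laan also assume that the unmeasured causes of death at one visit are independent of those of later mediators. They judge this too strong for a survival study, and ask whether weaker conditions suffice (their appendix A4.2). The condition is indeed easy to violate. An infarction either kills or lowers the ejection fraction, and a treatment may change which of the two happens. The ejection fraction can nonetheless be sequentially randomized, if it carries all of the lasting risk.

Later work has extended the formula (Zheng and van der Laan (2017), Lin et al. (2017), Vansteelandt et al. (2019)) and reinterpreted it through separable treatment components (Didelez (2019), Mogensen, Aalen, and Strohmaier (2023)). In the infarction example, a death indicator and a later mediator form a *recanting district*, so the path-specific parameter is not identified in general (Shpitser (2013)). It is also known that interventional indirect effects can be nonzero when nobody's outcome is mediated (Miles (2023)). Neither fact limits the size of the error. In this paper we ask a quantitative question, which to our knowledge has not been posed: *if a causal diagram justifies the SI parameter, how far can the path-specific parameter be from it?*

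One might expect the selection of survivors to compound over visits until nothing can be said. We show that it does not. The two risks are within a factor of two, apart from an additive term for deaths under $a'$, however many visits there are. We find the exact range of the risks, and we show that it is traced out by models in which treatment affects nobody's mediator. We then find the identified set at each observed distribution. This also settles, within our model, when the formula is exact without the disputed condition.

Bounds for a mediator measured once are given by Robins and Richardson (2010), Miles et al. (2017) and, for measured recanting witnesses, Levis and Bonvini (2026). Kawahara, McGrath, and Young (2025) study numerically the bias of separable effects under an unmeasured cause shared by competing events. Here the shared causes are unmeasured and act at every visit. Our arguments have two main antecedents.

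- If nobody dies under $a'$, the SI death indicators behave as a decoupled tangent version of the path-specific ones. In that case the factor of two is the maximal inequality for tangent sequences (Hitczenko (1988)), and the bound $(1-R^*)^2\le 1-R$ is the product inequality of de la Peña (1994). The underlying failure of the exponential formula for survival was noted by Yashin and Arjas (1988). These results do not cover a second death process that truncates the mediator, which is the defining feature of the present setting.
- With two visits, our identified set is a trimming bound of the type in Zhang and Rubin (2003) and Lee (2009). With more visits the trimming constraints are nested, and we solve them by the greedy method of Edmonds (1970).

The paper is organized as follows. Section 2 treats uncensored data. Section 2.1 defines the parameters and the causal model, section 2.2 gives the exact ranges, and section 2.3 gives the identified set. Section 3 adds right censoring, and section 4 is a discussion. The proofs are self-contained and are collected in the appendices.

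## 2. NO RIGHT CENSORING

### 2.1 Data and parameters of interest

The observation is $O=(W,A,(Z_t,dN_t:t=1,\dots,\tau))\sim P_0$. Here $W$ denotes baseline covariates, $A$ is a binary treatment, and the mediator $Z_t$ takes values in a finite set $\mathscr Z$. For the failure time $T$, let $dN_t=I(T=t)$ and $N_t=I(T\le t)$. The mediator is degenerate after death, and $\tau$ is the horizon of interest. We call $\mathbf z_t=(z_1,\dots,z_t)$ a *history* and $\mathbf z=\mathbf z_\tau$ a *path*. The structural equations are
$$
\begin{aligned}
A&=f_A(W,U_A),\\
Z_t&=f_{Z_t}(W,A,\mathbf Z_{t-1},N_{t-1},U_{Z_t}),\\
dN_t&=f_{dN_t}(W,A,\mathbf Z_t,N_{t-1},U_{dN_t}).
\end{aligned}\tag{1}
$$

Throughout, $\{a,a'\}=\{0,1\}$ and $b$ denotes either level. Among subjects with $N_{t-1}=0$, let $g_Z(z_t\mid W,b,\mathbf z_{t-1})$ be the conditional distribution of the mediator and $Q_{dN}(t\mid W,b,\mathbf z_t)$ the conditional hazard. Put
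$$
G_Z(\mathbf z_t\mid W,b)=\prod_{j\le t}g_Z(z_j\mid W,b,\mathbf z_{j-1}),\qquad
\bar Q_N(t\mid W,b,\mathbf z_t)=\prod_{j\le t}\{1-Q_{dN}(j\mid W,b,\mathbf z_j)\}.
$$
We assume positivity:

**P.** Almost surely, $P(A=b\mid W)>0$, $g_Z>0$ and $Q_{dN}<1$, for both levels and all histories.

#### 2.1.1 The two counterfactual risks

The *mediation formula* is
$$
\Psi_{a,a'}=E\sum_{\mathbf z}G_Z(\mathbf z\mid W,a')\,\bar Q_N(\tau\mid W,a,\mathbf z).\tag{2}
$$
To describe the path-specific experiment, define
$$
\zeta_t=f_{Z_t}(W,a',\boldsymbol\zeta_{t-1},0,U_{Z_t}),\qquad
Y_t(b,\mathbf z_t)=1-f_{dN_t}(W,b,\mathbf z_t,0,U_{dN_t}).
$$
The path-specific failure time $T(a,a')$ is the first $t$ with $Y_t(a,\boldsymbol\zeta_t)=0$. The failure time $T(a')$ is the first $t$ with $Y_t(a',\boldsymbol\zeta_t)=0$. We compare the risks
$$
R=1-\Psi_{a,a'},\qquad R^*=P(T(a,a')\le\tau),\qquad R'=P(T(a')\le\tau).
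$$
With $R_a=P(T(a)\le\tau)$, the SI indirect and direct effects on the risk scale are $R_a-R$ and $R-R'$. Their path-specific counterparts are $R_a-R^*$ and $R^*-R'$.

We call (1) a *null model* if treatment enters none of the functions $f_{Z_t}$. In a null model $T(a,a')=T(a)$ for every subject, so $R^*=R_a$.

#### 2.1.2 The causal model

Let $\mathscr B$ be a partition of $\{1,\dots,\tau\}$ into $k$ *blocks*, not necessarily intervals. For a block $B$, write $U_B=(U_{dN_j}:j\in B)$ and $\bar B=\max B$. We say that $B$ *closes* at $\bar B$. Let $\mathscr F_t$ be the $\sigma$-field generated by $W$, by $U_{Z_j}$ for $j\le t$, and by $U_B$ for $\bar B<t$. In particular, $\mathscr F_{\tau+1}$ contains all mediator and death errors. Our conditions are:

**B1.** Given $W$, $U_A$ is independent of the vector of all other errors.

**B2.** Given $W$, $U_B$ is independent of $\mathscr F_{\bar B}$, for each $B\in\mathscr B$.

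In words, deaths within a block may share an arbitrary frailty. Once the block has closed, its unmeasured causes may affect the mediators in any way and for any length of time. The mediator errors may also be arbitrarily dependent over time. With one block, mediator errors and death errors are independent given $W$. With singleton blocks, each visit brings a new shock that may kill or may alter later mediators.

The next lemma explains why this is the relevant model.

**Lemma 1.** *(i) Suppose that, given $W$, the errors are functions of mutually independent latent variables, and that those entering $U_A$ enter no other error. Write $X\leftrightarrow X'$ when the errors of $X$ and $X'$ share a latent variable. If there is no path*
$$
Z_t\leftrightarrow dN_{j_1}\leftrightarrow\cdots\leftrightarrow dN_{j_m},\qquad m\ge1,\quad j_1,\dots,j_{m-1}<t\le j_m,\tag{3}
$$
*then B1 and B2 hold for some partition.*

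*(ii) Under B1 and B2 the mediators are sequentially randomized: the counterfactual indicators $(dN_j(b,\mathbf z):j\ge t)$ are independent of $Z_t$, given $W$, $A=b$, $\mathbf Z_{t-1}=\mathbf z_{t-1}$ and $N_{t-1}=0$.*

*Proof.* See Appendix A1. □

A path of the form (3) is a back-door path from $Z_t$ to a current or future death. It is open given the past, since its colliders are past death indicators. Hence *every* such diagram from which sequential randomization can be read off by d-separation satisfies B2.

### 2.2 The exact range of the risks

#### 2.2.1 Arbitrary direct effects

Let $p\in(0,1]$ satisfy
$$
1-\bar Q_N(\tau\mid W,a,\mathbf z)\le p\quad\text{almost surely, for all }\mathbf z.\tag{4}
$$
This is a condition on $P_0$, and $p=1$ is always allowed. Put $c=1-p(k-1)/(2k)$, so that $1/2<c\le1$.

**Theorem 1.** *Under P, B1, B2 and (4), we have $R^*\le p$ and*
$$
c\,(R^*-pR')_+\ \le\ R\ \le\ p-(1-R'-R^*)\Big(p-\frac{R^*}{1-R'}\Big)_+,\tag{5}
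$$
*where the right side is $p$ if $R'=1$.*

*Conversely, fix $p$ and a partition with $k\ge2$. The closure of the set of attainable triples $(R',R^*,R)$ is exactly the set with $0\le R'\le1$ and $0\le R^*\le p$ that satisfies (5). Every interior point is attained by a null model with a binary mediator.*

*Proof.* See Appendix A2. □

**Corollary 1.** *Under the same conditions,*
$$
\frac{R-R'}{2}\le R^*\le 2R+R',\qquad\qquad |R-R^*|\le p\,(R^*+R').
$$

*Proof.* If $R^*<p(1-R')$, the right side of (5) equals $pR'+(1+p)R^*-R^{*2}/(1-R')$. Otherwise it equals $p\le R^*+pR'$. In both cases $R-R^*\le p(R^*+R')$. The left side of (5) gives $R^*\le R/c+pR'$ and $R^*-R\le(1-c)R^*+pR'$. Now use $1-c\le p/2\le1/2$. □

The first bound does not depend on the number of visits or on the mediator space. By the second, if no mediator path carries a risk above $p$ in either arm, the error of the formula is at most $2p^2$. A rare outcome alone does not give this protection, because the extremal models can be confined to a small stratum of $W$.

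#### 2.2.2 Monotone direct effects

Suppose that, at fixed mediator values, one treatment level is at least as lethal as the other for every subject. The analyst can choose which level plays the role of $a$, giving two cases:

**M.** $Y_t(a,\mathbf z_t)\le Y_t(a',\mathbf z_t)$ for all $t$ and $\mathbf z_t$. The hazards come from the more lethal level.

**M′.** $Y_t(a,\mathbf z_t)\ge Y_t(a',\mathbf z_t)$ for all $t$ and $\mathbf z_t$. The hazards come from the less lethal level.

**Theorem 2.** *Suppose P, B1 and B2 hold.*

*(i) Under M, we have $R'\le R^*$ and, with $0/0=0$,*
$$
\frac{R^{*2}+R'^2}{2R^*}\ \le\ R\ \le\ 2R^*-R^{*2}.\tag{6}
$$
*If (4) holds, then also $cR^*\le R\le(1+p-R^*)R^*$.*

*(ii) Under M′, we have $R^*\le R'$ and $R\le R'$.*

*As $\tau$ and $\mathscr B$ vary, the closure of the set of attainable triples is exactly the subset of $[0,1]^3$ given by $R'\le R^*$ and (6) in case (i), and by the two inequalities in case (ii). Every interior point is attained by a null model with a binary mediator.*

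*Proof.* See Appendix A2. □

Solving (6) for $R^*$ gives
$$
\max\{R',\,1-\sqrt{1-R}\}\ \le\ R^*\ \le\ \min\{1,\,R+\sqrt{R^2-R'^2}\}.\tag{7}
$$
So under M the two risks are within a factor of two, whatever the mortality. Under M′ the value of $R$ adds nothing to the trivial bound $R^*\le R'$.

The two decompositions of the total effect are therefore not equally robust. For a directly protective treatment $A=1$, the customary choice $\Psi_{1,0}$ falls under M′. Its mirror image $\Psi_{0,1}$ falls under M.

**Corollary 2.** *Suppose P, B1, B2 and M hold, and $R_a>R'$. Let $\mathrm{PM}=(R_a-R)/(R_a-R')$ be the proportion mediated according to the formula. If*
$$
\mathrm{PM}>\frac12\Big(1+\frac{R'}{R_a}\Big),\tag{8}
$$
*then the path-specific indirect effect $R_a-R^*$ is positive. Conversely, for any $0<R'<R_a<1$, every nonnegative value of PM strictly below this threshold occurs in a null model satisfying these conditions.*

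*Proof.* Let $h(x)=(x^2+R'^2)/(2x)$, which is increasing for $x\ge R'$. Condition (8) says $R<h(R_a)$, and (6) says $h(R^*)\le R$. Hence $R^*<R_a$. For the converse, $h(R_a)<R\le R_a$ makes $(R',R_a,R)$ an interior point in Theorem 2(i). □

For example, if a treatment halves the risk, the formula can attribute any share below 75% of its effect to a mediator that it affects in nobody. It cannot attribute more than 75%.

### 2.3 The identified set

We now use all of $P_0$. Fix $\mathscr B$ and suppress $W$ in the notation. If a block $B$ closes at $t$, let
$$
s_t(\mathbf z_t)=\prod_{j\in B}\{1-Q_{dN}(j\mid W,a,\mathbf z_j)\},
$$
and otherwise let $s_t=1$. Define $s'_t$ in the same way with $a'$. Put
$$
\kappa_t=(s_t+s'_t-1)_+,\qquad D_t=\prod_{j\le t}s_j,\qquad D'_t=\prod_{j\le t}s'_j,\qquad K_t=\prod_{j\le t}\kappa_j .
$$
Then $D_\tau=\bar Q_N(\tau\mid W,a,\cdot)$. Write $G=G_Z(\cdot\mid W,a')$.

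Let $m_t^+(\mathbf z_t)$ and $m_t^-(\mathbf z_t)$ be the maximum and minimum of $D_\tau/D_t$ over paths extending $\mathbf z_t$. Define two functions of the path,
$$
F^\pm=K_\tau+\sum_{t=1}^\tau K_{t-1}(s_t-\kappa_t)\,m_t^\pm .
$$
They take values in $[0,1]$, since $\sum_tK_{t-1}(1-\kappa_t)=1-K_\tau$.

Give each history the *capacity* $\lambda(\mathbf z_t)=G(\mathbf z_t)D'_{t-1}/K_{t-1}$, which is infinite if $K_{t-1}=0$. The empty history has capacity 1. For a set $S$ of paths, let $\Lambda(S)$ be the least total capacity of a collection of histories such that each path in $S$ extends one of them.

One backward pass computes $\Lambda(S)$. Assign the value $\lambda(\mathbf z)$ to paths in $S$ and zero to other paths. Then assign to each shorter history the smaller of its capacity and the sum of the values of its one-step extensions. The value of the empty history is $\Lambda(S)$.

#### 2.3.1 Sharp bounds

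**Theorem 3.** *Let $P_0$ satisfy P. Among models that satisfy B1 and B2 with partition $\mathscr B$ and generate $P_0$, the set of values of $P(T(a,a')>\tau)$ is exactly $[\Psi^-,\Psi^+]$, where*
$$
\Psi^-=1-E\int_0^1\Lambda(\{F^-<u\})\,du,\qquad \Psi^+=E\int_0^1\Lambda(\{F^+>u\})\,du.\tag{9}
$$
*This interval contains $\Psi_{a,a'}$. If M or M′ is also imposed and is compatible with $P_0$, the same statements hold with $\kappa_t=\min(s_t,s'_t)$.*

*Proof.* See Appendix A3. □

The formula separates two sources of ambiguity. A subject who dies under $a'$ but not under $a$ goes on to mediator values that the data do not constrain. This produces the terms $m_t^\pm$. A subject who survives under both levels belongs to an unknown subset of the observed survivors. This produces the capacities.

**Corollary 3.** *Without monotonicity, $\Psi^-=\Psi^+$ if and only if, almost surely, $m_t^-=m_t^+$ at every history with $s_ts'_t<1$.*

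*Proof.* See Appendix A3. □

In words, once a block in which death was possible has closed, later mediator values must be irrelevant to survival under $a$. This is automatic with one block. With singleton blocks it excludes any effect of mediators measured after deaths have begun. Thus the disputed condition can simply be omitted only in degenerate cases, although section 2.2 limits the cost of omitting it.

#### 2.3.2 A numerical illustration

Take $\tau=2$, singleton blocks, no covariates, and a $Z_1$ that affects nothing. At the first visit the hazard is 0.05 under $a$ and 0.10 under $a'$. Among survivors under $a'$, $Z_2$ is Bernoulli(0.3). At the second visit the hazards for $Z_2=0,1$ are $(0.03,0.15)$ under $a$ and $(0.05,0.20)$ under $a'$. Then $R=0.1127$ and $R'=0.1855$, and (4) holds with $p=0.1925$.

Table 1: Bounds on the path-specific risk $R^*$.

| Information used | Lower | Upper |
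|---|---|---|
| $R$, $R'$ (Theorem 1, $p=1$) | 0 | 0.336 |
| $R$, $R'$, $p$ (Theorem 1) | 0.070 | 0.154 |
| $P_0$ (Theorem 3) | 0.105 | 0.123 |
| $P_0$ and M′ (Theorem 3) | 0.111 | 0.117 |

## 3. RIGHT CENSORING

Add a censoring indicator after each $dN_t$, determined by the observed past and a censoring error. Counterfactuals now refer to the experiment in which censoring is prevented. Suppose that, given $W$, the vector of censoring errors is independent of all other errors, and that the censoring hazards are below one. Define $g_Z$ and $Q_{dN}$ among subjects who are alive and uncensored.

Given $W$ and $A$, the probability of reaching visit $t$ uncensored with history $\mathbf z_t$ is its value without censoring, multiplied by the probability of escaping censoring along $\mathbf z_{t-1}$. The same factor multiplies the probability of also surviving visit $t$. It therefore cancels from $g_Z$ and $Q_{dN}$, and all the bounds of section 2 hold unchanged. They remain sharp, because any censoring hazards can be added to an extremal model through independent uniform errors.

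## 4. SUMMARY AND DISCUSSION

The SI parameter was adopted to avoid a doubtful independence between deaths and later mediators. We have shown that the diagrams which justify it also tie it quantitatively to the path-specific parameter, and we have determined the exact form of that relation. Two practical consequences follow. When no mediator history carries a high risk, the distinction between the parameters is of second order. When the direct effect is monotone, the worst case is much better if the hazards are taken from the more lethal arm.

For fixed $p$ and $k$, the bounds (5) and (7) depend only on $\Psi_{a,a'}$ and $\Psi_{a',a'}$. The estimators of Zheng and van der Laan (2012) therefore apply. Taking the union of the bounds over a joint confidence region for these two parameters gives a confidence set for $R^*$.

Condition B2 concerns error terms, and so links different counterfactual worlds. Suppose, however, that the treatment separates into two components, and that the four-arm trial of Didelez (2019) follows a causal diagram with latent variables as in Lemma 1(i). Its distributions can then be generated with independent errors, and $R^*$ is the risk in a mixed arm. In that case Theorem 1 is a testable prediction that needs no cross-world assumption.

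Our model excludes a frailty that acts on both a mediator and later deaths, which would also invalidate the SI interpretation. We have not treated time-varying confounders affected by treatment. The endpoints (9) are non-smooth functionals over a set of histories that grows exponentially in $\tau$, and we have not developed inference for them.

## APPENDIX A1

Ordering the blocks by closing time and applying B2 repeatedly gives the following fact.

(∗) *Given $W$, the vectors $U_B$ with $\bar B\ge t$ are mutually independent and jointly independent of $\mathscr F_t$.*

**Proof of Lemma 1.** (i) B1 is immediate. Let the blocks be the connected components of the death indicators under $\leftrightarrow$. Distinct blocks share no latent variable. Suppose $Z_t$ shares one with a block $B$, where $t\le\bar B$. Follow links within $B$ toward $dN_{\bar B}$, and stop at the first index that is at least $t$. This gives a path (3), a contradiction. So $U_B$ and the errors generating $\mathscr F_{\bar B}$ depend on disjoint sets of latent variables, which gives B2.

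(ii) By B1 we may work under the intervention $A=b$. The event $\{\mathbf Z_{t-1}=\mathbf z_{t-1},N_{t-1}=0\}$ is the intersection of an event in $\mathscr F_t$ with an event determined by $W$ and $(U_B:\bar B\ge t)$. On it, $Z_t$ agrees with an $\mathscr F_t$-measurable variable, while $(dN_j(b,\mathbf z):j\ge t)$ is a function of $W$ and $(U_B:\bar B\ge t)$. The independence in (∗) is preserved by conditioning on such an intersection. □

The remaining proofs count each death at the visit where its block closes. Define
$$
I_t=\prod_{B:\bar B\le t}\ \prod_{j\in B}Y_j(a,\boldsymbol\zeta_j),
$$
and define $I'_t$ in the same way with $a'$. These are $\mathscr F_{t+1}$-measurable, with $EI_\tau=1-R^*$ and $EI'_\tau=1-R'$. Inside expectations, $s_t$, $D_t$ and similar functions are evaluated at $\boldsymbol\zeta_t$, and are then $\mathscr F_t$-measurable. Let
$$
\pi^b_{B,t}(\mathbf z_t)=\prod_{j\in B,\,j\le t}\{1-Q_{dN}(j\mid W,b,\mathbf z_j)\}.
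$$

**Lemma 2.** *Under P, B1 and B2, $\pi^b_{B,t}$ is the conditional probability given $W$ that $Y_j(b,\mathbf z_j)=1$ for all $j\in B$ with $j\le t$. Moreover,*
$$
E(I_t\mid\mathscr F_t)=I_{t-1}s_t,\qquad E(I'_t\mid\mathscr F_t)=I'_{t-1}s'_t,\tag{10}
$$
$$
P(\boldsymbol\zeta_t=\mathbf z_t,\ I'_{t-1}=1\mid W)=G(\mathbf z_t)\,D'_{t-1}(\mathbf z_{t-1}).\tag{11}
$$

*Proof.* Denote the conditional probability in the first claim by $\tilde\pi^b_{B,t}$. Define $\boldsymbol\zeta^b$ like $\boldsymbol\zeta$, with $b$ in place of $a'$. Let $C\in\mathscr F_t$ be the event that $\boldsymbol\zeta^b_t=\mathbf z_t$ and that $Y_j(b,\mathbf z_j)=1$ for all $j$ in blocks closing before $t$. By B1 and (∗), for $r=t-1$ and $r=t$,
$$
G_Z(\mathbf z_t\mid W,b)\,\bar Q_N(r\mid W,b,\mathbf z_r)=P(\mathbf Z_t=\mathbf z_t,N_r=0\mid W,A=b)=P(C\mid W)\prod_{\bar B\ge t}\tilde\pi^b_{B,r}.\tag{12}
$$
These quantities are positive by P. Dividing the two versions gives $1-Q_{dN}(t\mid W,b,\mathbf z_t)=\tilde\pi^b_{B,t}/\tilde\pi^b_{B,t-1}$ for the block containing $t$. Hence $\tilde\pi=\pi$. Now (10) follows from B2. Taking $b=a'$ and $r=t-1$ in (12) and cancelling the product gives (11). □

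We record three consequences. By (10) and (11), for every bounded function $h$ of $W$ and the path,
$$
E\sum_{\mathbf z}G(\mathbf z)h(\mathbf z)=E\{I'_\tau\,h(\boldsymbol\zeta)/D'_\tau\}.\tag{13}
$$
By (10), $M_t=I_t/D_t$ is a nonnegative martingale with mean one for the filtration $(\mathscr F_{t+1})$. Finally, since $I_\tau=M_\tau D_t\,(D_\tau/D_t)$,
$$
I_t\,m_t^-\le E(I_\tau\mid\mathscr F_{t+1})\le I_t\,m_t^+.\tag{14}
$$

## APPENDIX A2

**Proof of Theorem 1.** By (4), $D_\tau\ge1-p$. Hence $R\le p$ and $1-R^*=E(M_\tau D_\tau)\ge1-p$.

*Lower bound.* Let $\sigma$ be the first $t$ with $I'_t=0$, or $\tau$ if there is none. Then $\{\sigma\ge t\}=\{I'_{t-1}=1\}\in\mathscr F_t$. Put $\tilde D_t=D_{t\wedge\sigma}$ and $\delta_t=\tilde D_{t-1}-\tilde D_t$, both $\mathscr F_t$-measurable. Let $\tilde E$ denote expectation under the probability with density $M_\sigma$. For bounded $\mathscr F_t$-measurable $X$, we have $\tilde EX=E(M_{(t-1)\wedge\sigma}X)$.

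Since $1-D_\tau=\sum_tD_{t-1}(1-s_t)$, equation (11) gives
$$
R=\sum_tE\,\frac{I'_{t-1}D_{t-1}(1-s_t)}{D'_{t-1}}\ \ge\ \sum_tE\{I'_{t-1}I_{t-1}D_{t-1}(1-s_t)\}=\tilde E\sum_t\tilde D_{t-1}\delta_t .
$$
Let $x=\sum_t\delta_t=1-D_\sigma\le p$. At most $k$ of the $\delta_t$ are nonzero, so
$$
\sum_t\tilde D_{t-1}\delta_t=x-\frac{x^2}{2}+\frac12\sum_t\delta_t^2\ \ge\ x-\frac{k-1}{2k}x^2\ \ge\ cx .
$$
Also $\tilde Ex=1-EI_\sigma$. Therefore $R\ge c\,P(I_\sigma=0)$.

Next apply (14) on each event $\{\sigma=t\}\in\mathscr F_{t+1}$ with $t<\tau$. Since $m_t^-\ge1-p$,
$$
R^*-P(I_\sigma=0)=P(I_\sigma=1,I_\tau=0)\le p\,P(\sigma<\tau,I_\sigma=1)\le pR'.\tag{15}
$$
This proves the left side of (5).

*Upper bound.* We may assume $R^*<p(1-R')$. Let $\gamma=E(I_\tau I'_\tau)$, so that $\gamma\ge1-R'-R^*>0$. Applying (13) to $h=D_\tau-(1-p)\ge0$ gives
$$
p-R\ \ge\ E(I_\tau I'_\tau D_\tau)-(1-p)\gamma .
$$
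Since $E(I_\tau/D_\tau)=1$ and $D_\tau\le1$,
$$
E(I_\tau I'_\tau/D_\tau)\le1-E\{I_\tau(1-I'_\tau)\}=\gamma+R^*.
$$
The Cauchy–Schwarz inequality then gives $\gamma^2\le(\gamma+R^*)\,E(I_\tau I'_\tau D_\tau)$. Hence
$$
p-R\ \ge\ \gamma\Big(p-\frac{R^*}{\gamma+R^*}\Big).\tag{16}
$$
Both factors are positive and nondecreasing for $\gamma\ge1-R'-R^*$. Substituting this value proves the right side of (5).

*Sharpness.* The set of triples attained by null models with a binary mediator is convex, because models can be placed in different strata of $W$. A convex set contains the interior of its closure. So it suffices to show that, for each $(R',R^*)$, both endpoints in (5) lie in the closure.

Call the $i$th closing visit *stage* $i$. At other visits nobody dies and the mediator is a fair coin. Let $V_1,\dots,V_k$ be independent uniform variables. The stage-$i$ mediator $X_i\in\{0,1\}$ is a function of $V_1,\dots,V_{i-1}$. Death occurs at stage $i$ under level $b$ if $V_i\le h_i^b(X_i)$, where $h_i^{a'}<1$. With a randomized treatment this is a null model satisfying B1 and B2. Following (13), assign to it the value
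$$
1-R=E\prod_iI\{V_i>h_i^{a'}(X_i)\}\,\frac{1-h_i^a(X_i)}{1-h_i^{a'}(X_i)}.\tag{17}
$$
To obtain P, flip each $X_i$ independently with probability $\varepsilon$, and replace $h_i^a$ by $\min(h_i^a,1-\varepsilon)$. For small $\varepsilon$ this preserves (4), and also M or M′ when they hold. By bounded convergence, the three risks tend to their unperturbed values as $\varepsilon\to0$. So every triple computed from such a design lies in the closure.

We use four designs. Hazards and mediators not specified are zero, and $0\le y<1$.

(A) Take $h_1^a=x\le p$ and $h_1^{a'}=y$. The triple $(R',R^*,R)$ is $(y,x,x)$.

(B) Take $h_1^a=u<p$, $X_2=I(V_1\le u)$, $h_2^a(1)=(p-u)/(1-u)$ and $h_2^{a'}(1)=y$. By (17), $1-R=(1-u)^2+u(1-p)$. The triple is $(uy,\,u,\,u(1+p-u))$.

(C) Take $h_1^{a'}=y$ and $h_2^a(1)=h_2^{a'}(1)=yp$, and let $y\to1$. With $X_2=I(V_1\le y)$, the triple tends to $(1,p,0)$. With $X_2=I(V_1>y)$, it tends to $(1,0,p)$.

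(D) Let $d_i=1-ip/k$ and $h_i^a(0)=1-d_i/d_{i-1}$. Let $X_i=1$ exactly when $V_j\le h_j^a(0)$ for some $j<i$. For each $i$, the first $j$ with $V_j\le h_j^a(0)$ equals $i$ with probability $p/k$, and then the product in (17) is $d_i$. If there is no such $j$, the product is $1-p$. So $R=p^2(k+1)/(2k)+p(1-p)=cp$, and the triple is $(0,p,cp)$.

The graph of the left side of (5) is the union of two triangles. One has vertices $(0,0,0)$, $(1,0,0)$, $(1,p,0)$. The other has vertices $(0,0,0)$, $(1,p,0)$, $(0,p,cp)$. All of these vertices were obtained above.

For the right side, suppose first that $R^*<p(1-R')$. Mix $(1,0,p)$, with weight $R'$, and design (B) with $y=0$ and $u=R^*/(1-R')$. This gives $R=p-(1-R')(1-u)(p-u)$, as required. If $R^*\ge p(1-R')$, the point $(R',R^*,p)$ lies in the triangle with vertices $(0,p,p)$, $(1,p,p)$, $(1,0,p)$. □

**Proof of Theorem 2.** (i) Under M we have $I_t\le I'_t$, so $R'\le R^*$. Moreover $\gamma=1-R^*$ in (16), and $P(\sigma<\tau,I_\sigma=1)=0$ in (15). The preceding proof therefore gives (5) with $R'$ replaced by zero, that is, $cR^*\le R\le(1+p-R^*)R^*$. Taking $p=1$ gives the right side of (6).

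For the left side we may assume $R^*>0$. Let $\ell_t=D_t/D'_t$. By Lemma 2, $s_t\le s'_t$, so $\ell_t$ is nonincreasing from $\ell_0=1$. By (13),
$$
R-R'=E\{I'_\tau(1-\ell_\tau)\}.\tag{18}
$$
Fix $\nu\in[0,1]$. Define the convex function $\varphi(\ell)=\tfrac12(\ell-1+\nu)_+^2$, with derivative $\dot\varphi\ge0$, and let $\Delta_t=I_{t-1}(I'_t-I_t)\ge0$. By (10) and the identity $s_t=s'_t\ell_t/\ell_{t-1}$,
$$
E\Big\{I_t\frac{\varphi(\ell_t)}{\ell_t}+\Delta_t\dot\varphi(\ell_t)\,\Big|\,\mathscr F_t\Big\}
=\frac{I_{t-1}s'_t}{\ell_{t-1}}\big\{\varphi(\ell_t)+(\ell_{t-1}-\ell_t)\dot\varphi(\ell_t)\big\}
\le I_{t-1}\frac{\varphi(\ell_{t-1})}{\ell_{t-1}} .
$$
Taking expectations and summing over $t$,
$$
E\Big\{I_\tau\frac{\varphi(\ell_\tau)}{\ell_\tau}+\sum_t\Delta_t\dot\varphi(\ell_t)\Big\}\le\frac{\nu^2}{2}.\tag{19}
$$
The tangent to $\varphi$ at 1 gives $\varphi(\ell)/\ell\ge\varphi(\ell)\ge\nu^2/2-(1-\ell)$ on $(0,1]$. On the event $\{I'_\tau=1,I_\tau=0\}$, which has probability $R^*-R'$, some $\Delta_t$ equals 1, and $\dot\varphi(\ell_t)\ge\nu-(1-\ell_\tau)$. Inserting these two bounds in (19) and using (18),
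$$
\frac{\nu^2}{2}(1-R^*)+\nu(R^*-R')-(R-R')\le\frac{\nu^2}{2}.
$$
Choose $\nu=(R^*-R')/R^*$. Then $R-R'\ge(R^*-R')^2/(2R^*)$, which is the left side of (6).

For sharpness, use singleton blocks. Models of different lengths can be padded with visits at which nobody dies, so the convexity argument applies again. Design (B) with $p=1$ satisfies M and gives $(uy,u,2u-u^2)$. The closure of these points is the upper boundary.

For the lower boundary, append to design (D) a stage $k+1$. Define $X_{k+1}$ by the same rule, and let $h_{k+1}^a(0)=h_{k+1}^{a'}(0)=y$. This model satisfies M. As $y\to1$, its triple tends to
$$
\Big(1-p,\ 1,\ \frac{p^2(k+1)}{2k}+1-p\Big).
$$
As $k\to\infty$, this tends to $(x,1,(1+x^2)/2)$ with $x=1-p$. Take $x=R'/R^*$, and mix this point, with weight $R^*$, and $(0,0,0)$. This gives equality on the left of (6).

(ii) Under M′ we have $I_\tau\ge I'_\tau$ and $D_\tau\ge D'_\tau$, which give the two inequalities. The region they define is the convex hull of $(0,0,0)$, $(1,0,0)$, $(1,1,1)$, $(1,1,0)$ and $(1,0,1)$. These points are limits of design (A) with $x\le y$ and of design (C), both with $p=1$. All these designs satisfy M′. □

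## APPENDIX A3

We argue at a fixed value of $W$. The constructions involve finitely many operations, with ties broken in a fixed order, so they are measurable in $W$.

For a measure $H$ on paths and a history $v$, let $H(v)$ be the mass of the paths extending $v$. Write $HF=\sum_{\mathbf z}H(\mathbf z)F(\mathbf z)$. Let $\mathscr H$ be the set of probability measures with $H(v)\le\lambda(v)$ for all $v$. Since $K_t\le D'_t$, we have $G\in\mathscr H$.

**Proof of Theorem 3.** We show that the endpoints at a given $W$ are $\min_{\mathscr H}HF^-$ and $\max_{\mathscr H}HF^+$, and then evaluate them.

*Step 1: validity.* Let $\tilde\kappa_t(\mathbf z_t)$ be the probability that $Y_j(a,\mathbf z_j)=Y_j(a',\mathbf z_j)=1$ for all $j$ in the block closing at $t$. Set it to 1 if no block closes at $t$. By Lemma 2, $\tilde\kappa_t\ge(s_t+s'_t-1)_+$. Under M or M′, $\tilde\kappa_t=\min(s_t,s'_t)$. So $\tilde\kappa_t\ge\kappa_t$ in every case.

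Take new independent uniform variables $\xi_t$, and add $\xi_1,\dots,\xi_{t-1}$ to $\mathscr F_t$. This does not affect (10) or (14). With $0/0=0$, define
$$
J_0=1,\qquad J_t=J_{t-1}I_tI'_t\,I(\xi_t\le\kappa_t/\tilde\kappa_t).
$$
By B2, $E(J_t\mid\mathscr F_t)=J_{t-1}\kappa_t$.

For a history $v$ of length $t$, put $\beta(v)=P(\boldsymbol\zeta_t=v,J_{t-1}=1)$. Then $\sum_z\beta(v,z)=\beta(v)\kappa_t(v)$. Let $H$ have transition probabilities proportional to $\beta(v,z)$, chosen arbitrarily where these all vanish. By induction, $\beta(v)=H(v)K_{t-1}(v)$. Since $J_{t-1}\le I'_{t-1}$, equation (11) shows that $H\in\mathscr H$.

Now write
$$
I_\tau=J_\tau+\sum_t(J_{t-1}I_t-J_t)\,I_\tau .
$$
Each $J_{t-1}I_t-J_t$ is an $\mathscr F_{t+1}$-measurable indicator. By (14) and (10),
$$
EI_\tau\le EJ_\tau+\sum_tE\{J_{t-1}(s_t-\kappa_t)m_t^+\}=HF^+.\tag{20}
$$
In the same way, $EI_\tau\ge HF^-$.

*Step 2: attainment.* Fix $H\in\mathscr H$. For $v$ of length $t$, put $\beta(v)=H(v)K_{t-1}(v)$ and $\alpha(v)=G(v)D'_{t-1}(v)$. Then $\beta\le\alpha$.

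Take independent uniform variables $V_B$, one for each block. For $j\in B$, set $U_{dN_j}=V_B$ and
$$
Y_j(a,\mathbf z_j)=I(V_B\le\pi^a_{B,j}),\qquad Y_j(a',\mathbf z_j)=I(1-V_B\le\pi^{a'}_{B,j}).
$$
The block closing at $t$ is then survived with probability $s_t$ under $a$, $s'_t$ under $a'$, and $\kappa_t$ under both. In the monotone cases, use $V_B$ in place of $1-V_B$. Compatibility and Lemma 2 imply that $\pi^a_{B,j}$ and $\pi^{a'}_{B,j}$ are ordered, so M or M′ holds as required.

Draw $\zeta_1$ from $G$. Its law is also the first marginal of $H$, since $H(z_1)\le G(z_1)$ and both sum to one. Given $\boldsymbol\zeta_t=v$ and $(I_t,I'_t)$, draw $\zeta_{t+1}=z$ with fresh randomness as follows:

- if $I_t=I'_t=1$, with probability proportional to $\beta(v,z)$;
- if $I_t=0$ and $I'_t=1$, with probability proportional to $\alpha(v,z)-\beta(v,z)$;
- if $I'_t=0$, take a $z$ maximizing $s_{t+1}m^+_{t+1}$.

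We claim that $P(\boldsymbol\zeta_t=v,I_{t-1}=I'_{t-1}=1)=\beta(v)$ and $P(\boldsymbol\zeta_t=v,I'_{t-1}=1)=\alpha(v)$. This holds for $t=1$. If it holds at $t$, the first group at $v$ has mass $\beta(v)\kappa_t=\sum_z\beta(v,z)$. The first two groups together have mass $\alpha(v)s'_t=\sum_z\alpha(v,z)$. The rules are therefore well defined on every group of positive mass, and they give the claim at $t+1$.

Let $U_{Z_t}$ consist of $\zeta_t$ and a new uniform variable. For a living subject, let $f_{Z_t}$ return $\zeta_t$ under $a'$. Under $a$, let it use the uniform variable to draw from $g_Z(\cdot\mid W,a,\mathbf z_{t-1})$. Draw $A$ independently from its law given $W$.

Then B1 and B2 hold, because $\zeta_t$ uses only blocks closing before $t$. The last equality in (12), together with the claim, shows that the model generates $P_0$ in arm $a'$. It does so in arm $a$ by construction. A subject with $I_t=1$ and $I'_t=0$ follows a maximizing path and survives with probability $m_t^+$. So (20) is an equality, with $J_t=I_tI'_t$.

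Minimizing $s_{t+1}m^-_{t+1}$ in the third rule attains $HF^-$ instead. The models attaining the two endpoints have the same death equations. Mixing their mediator rules by a coin included in $U_{Z_1}$ preserves $P_0$ and gives every intermediate value.

*Step 3: evaluation.* Every $H\in\mathscr H$ satisfies $H(S)\le\Lambda(S)$. Hence, for any $F$ with values in $[0,1]$,
$$
HF=\int_0^1H(F>u)\,du\le\int_0^1\Lambda(\{F>u\})\,du.\tag{21}
$$
List the paths in decreasing order of $F$. Give each in turn the largest mass allowed by the capacities of its prefixes, including the empty prefix and the path itself.

After an initial segment $S$ has been processed, every path in $S$ has a prefix whose capacity is exhausted. The shortest such prefixes cover $S$, and distinct ones have disjoint sets of extensions. The mass assigned so far equals their total capacity, so it is at least $\Lambda(S)$. By feasibility it equals $\Lambda(S)$.

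For the set of all paths, $\Lambda=1$, because $G\in\mathscr H$ and the empty history has capacity 1. So the resulting measure belongs to $\mathscr H$ and attains equality in (21). Apply this to $F^+$ and to $1-F^-$, and average over $W$, to obtain (9).

Finally, telescoping $K_tD_\tau/D_t$ gives
$$
D_\tau=K_\tau+\sum_tK_{t-1}(s_t-\kappa_t)\,D_\tau/D_t.\tag{22}
$$
Thus $F^-\le D_\tau\le F^+$. Taking $H=G$ shows that the interval contains $\Psi_{a,a'}$. □

**Proof of Corollary 3.** For each path, let $v_0$ be its shortest prefix with $s_ts'_t<1$, or the whole path if there is none. These prefixes partition the paths, and $\lambda(v_0)=G(v_0)$. Hence $H(v_0)=G(v_0)$ for all $H\in\mathscr H$.

Suppose the stated condition holds. Terms with $s_t=s'_t=1$ vanish in (22), so $F^-=F^+=D_\tau$. Moreover $D_\tau$ depends on the path only through $v_0$. Both endpoints therefore equal $GD_\tau$.

Suppose the condition fails at a given $W$. Then $D_\tau$ is nonconstant on the extensions of some $v_0$, of length $t$ say. If $s'_t<1$, then $K_{t-1}(s_t-\kappa_t)=\min(s_t,1-s'_t)>0$, and so $GF^-<GF^+$.

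If $s'_t=1$, then $\kappa_t=s_t<1$, and every strict extension $v$ of $v_0$ has $\lambda(v)>G(v)$. Starting from $G$, we can move a small mass between two extensions with different values of $D_\tau$ and remain in $\mathscr H$. So $HD_\tau$ is nonconstant on $\mathscr H$. Since $F^-\le D_\tau\le F^+$, the endpoints again differ. Averaging over $W$ completes the proof. □
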